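# A Short Proof of No Regret for Sleeping Bandits with Stochastic Availability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the bandit problem in which an adaptive adversary sets the rewards of $n$ actions and the set of available actions is drawn afresh on each of $T$ rounds from an unknown distribution. Kanade, McMahan and Bryan (2009) proved that regret $\mathcal{O}(n^{4/5}T^{4/5}\log T)$ is achievable in polynomial time. We give a short, self-contained proof of this result, with the stronger bound $6\sqrt{nT\ln n}$. The algorithm runs exponential weights on the most recently observed cost of each action, and lets that cost fade geometrically. It has one parameter, uses no importance weights, and never estimates the availability distribution. An independent appendix gives a direct proof of the original bound for the original algorithm.

## 1 Introduction

A bandit algorithm sees only the reward of the action it plays. The usual remedy is to divide each observation by the probability of making it. When actions are available at random, this probability depends on an unknown distribution over $2^n$ sets. Most of the work in existing analyses goes into estimating its reciprocal and controlling the error.

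We show that no such estimate is needed. Suppose we charge each action its last observed cost on every round until it is played again. A rarely played action then has each observation counted many times, which has the effect of the division. Every charge lies in $[0,1]$, so there is no variance term to control.

**Notation and Formal Model:** Let $\mathcal{A}=\{1,\dots,n\}$ with $n\ge2$, and let $P$ be an arbitrary distribution on subsets of $\mathcal{A}$, unknown to the algorithm. Round $t=1,\dots,T$ has two steps.

*Step 1:* Knowing everything that happened on earlier rounds, the adversary fixes $r^t\in[0,1]^n$. The available set $\mathcal{A}^t$ is then drawn from $P$, independently of $r^t$ and of the past.

*Step 2:* The algorithm sees $\mathcal{A}^t$, plays some $a^t\in\mathcal{A}^t$, and learns only $r^t[a^t]$.

In Section 2 we take $\mathcal{A}^t$ to be nonempty. To cover empty sets, add a zero-reward action that is available exactly when no other is. This replaces $n$ by $n+1$.

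An *action list* $\sigma$ is an ordering of $\mathcal{A}$, and $\sigma(S)$ is the first element of $S$ in that ordering. The regret is

$$\Re=\max_\sigma\sum_{t=1}^T\sum_S P(S)\,r^t[\sigma(S)]-\sum_{t=1}^T r^t[a^t].$$

We bound $\mathbb{E}[\Re]$, so the competing list may depend on the realized rewards. Since $\mathcal{A}^t$ is independent of $r^t$,

$$\max_\sigma\mathbb{E}\Big[\sum_t r^t[\sigma(\mathcal{A}^t)]\Big]-\mathbb{E}\Big[\sum_t r^t[a^t]\Big]\le\mathbb{E}[\Re].\tag{1}$$

We write $c^t[a]=1-r^t[a]$ for the *cost* of $a$. The symbol $\mathbb{E}_t$ denotes expectation conditioned on $r^t$ and on all earlier rounds.

**Related Work:** Regret against action lists is due to Kleinberg et al. (2008), and the model above to Kanade et al. (2009). The main result of the latter, their Theorem 2, bounds the left side of (1) by $\mathcal{O}(n^{4/5}T^{4/5}\log T)$ when $T=\Omega(n^4)$, for a polynomial-time algorithm called BSFPL. The proof combines an estimation phase, forced exploration, a reduction to geometric online optimization, and a martingale tail bound. The same paper treats full information with an exponential-weights algorithm, EWSA, and conjectures that it extends to bandit feedback. We use the sampling rule of EWSA, and the idea of analyzing it on one fixed set at a time.

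The closest earlier work, and the simplest earlier proof we know, is that of Neu and Valko (2014). The idea of holding the last observation is theirs, under the name Counting Asleep Times. They hold a cost until the action is next *available*, which corrects for availability only. The algorithm's own sampling is corrected separately, by truncated geometric resampling. Their analysis needs two perturbed-leader lemmas, a bias bound for the resampling, and a second-moment bound for a product of two waiting times. We hold a cost until the action is next *played*, and let it fade. This removes the resampling together with its bias and second-moment calculations.

Saha et al. (2020) obtain regret of order $\sqrt T$, with exponential dependence on $n$ for general $P$. Liu et al. (2023) obtain polynomial dependence through linear contextual bandits. Schneider and Zimmert (2023) reach $\tilde{\mathcal{O}}(\sqrt{nT})$ using epochs, policy snapshots, rejection sampling and concentration bounds, and Huang and Huang (2024) prove a high-probability version. Table 1 compares the main bounds.

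| Reference | Bound | Adversary |
|---|---|---|
| Kanade et al. (2009) | $\mathcal{O}((nT)^{4/5}\log T)$ | adaptive |
| Neu and Valko (2014) | $\mathcal{O}((nT)^{2/3}(\log n)^{1/3})$ | adaptive |
| Saha et al. (2020) | $\tilde{\mathcal{O}}(n\sqrt{2^nT})$ | oblivious |
| Schneider and Zimmert (2023) | $\tilde{\mathcal{O}}(\sqrt{nT})$ | oblivious |
| Theorem 1 below | $6\sqrt{nT\ln n}$ | adaptive |

*Table 1: Bounds on the left side of (1) for efficient algorithms and arbitrary unknown $P$.*

Our Lemma 2 is the standard analysis of Hedge (Freund and Schapire, 1997). The statement of Lemma 3 is modeled on the exponential-moment bound of Neu (2015) for implicit exploration (Kocák et al., 2014). To our knowledge, the fading held cost and the potential that proves Lemma 3 are new.

**A Motivating Example:** Imagine an action that is played independently with probability $Q$ on every round. After seeing its cost $c$, we charge it $e^{-2\eta k}c$ on the $k$-th following round, up to and including the round of its next play. The expected total charge is

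$$\sum_{k\ge1}(1-Q)^{k-1}e^{-2\eta k}c=\frac{c}{Q+e^{2\eta}-1}\approx\frac{c}{Q+2\eta}.$$

This is the implicit-exploration estimate, obtained without knowing $Q$. In the real game $Q$ changes while we wait. However, it shrinks by a factor of at most $e^{\eta}$ per round, and the charge fades faster than that. The example is only for intuition, and the proofs do not use it.

## 2 Algorithm and Analysis

Figure 1 gives the algorithm EWHC (*Exponential Weights with Held Costs*). For each action it keeps a weight $w^t[a]$ and a held cost $h^t[a]\in[0,1]$. A round takes $\mathcal{O}(n)$ operations. For a nonempty set $S$, put

$$W^t_S=\sum_{a\in S}w^t[a],\qquad q^t_S[a]=\begin{cases}w^t[a]/W^t_S&\text{if }a\in S,\\0&\text{otherwise.}\end{cases}$$

> **Parameter:** $\eta>0$. Start with $w^1[a]=1$ and $h^1[a]=0$ for all $a$.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe $\mathcal{A}^t$, play $a^t$ drawn from $q^t_{\mathcal{A}^t}$, and observe $c^t[a^t]$.
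> 2. For every $a\in\mathcal{A}$, available or not, set
>
> $$w^{t+1}[a]=w^t[a]\,e^{-\eta h^t[a]},\qquad h^{t+1}[a]=e^{-2\eta}\cdot\begin{cases}c^t[a]&\text{if }a=a^t,\\ h^t[a]&\text{otherwise.}\end{cases}$$

*Figure 1: Algorithm EWHC.*

The analysis has three parts. Lemma 1 says that the algorithm's true cost is not much larger than its held cost. Lemma 2 says that it has low regret on the held costs. Lemma 3 says that the held costs are unlikely to overcharge any action by much.

**Lemma 1.** *On every run,*
$$\sum_{t=1}^T c^t[a^t]\le\sum_{t=1}^T h^t[a^t]+2\eta nT+\sqrt{nT}.$$

*Proof.* Let $m^t=\sum_a h^t[a]$. Overwriting the entry of $a^t$ changes this sum by $c^t[a^t]-h^t[a^t]$. Fading then removes at most $1-e^{-2\eta}\le2\eta$ from each entry. Hence

$$c^t[a^t]-h^t[a^t]\le m^{t+1}-m^t+2\eta n.$$

Sum over $t$. We have $m^1=0$, and $m^{T+1}\le\min(n,T)\le\sqrt{nT}$ because only actions that have been played have nonzero entries. □

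**Lemma 2.** *On every run, for every set $S$ and every $b\in S$,*
$$\sum_{t=1}^T q^t_S\cdot h^t\le\sum_{t=1}^T h^t[b]+\frac{\ln n}{\eta}+\frac{\eta T}{2}.$$

*Proof.* Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\frac{W^{t+1}_S}{W^t_S}=\sum_a q^t_S[a]\,e^{-\eta h^t[a]}\le1-\eta\,q^t_S\cdot h^t+\frac{\eta^2}{2}\le\exp\Big(-\eta\,q^t_S\cdot h^t+\frac{\eta^2}{2}\Big).$$

Multiply over $t$, use $W^1_S\le n$ and $W^{T+1}_S\ge w^{T+1}[b]=\exp(-\eta\sum_t h^t[b])$, and take logarithms. □

**Lemma 3.** *For every action $a$,*
$$\mathbb{E}\Big[\exp\Big(\eta\sum_{t=1}^T\big(h^t[a]-c^t[a]\big)\Big)\Big]\le1.$$

*Proof.* If $a$ is available with probability zero, then $h^t[a]=0$ throughout and the claim is clear. Otherwise, let

$$Q_t=\sum_S P(S)\,q^t_S[a]>0$$

be the conditional probability of playing $a$ on round $t$. Since $w^{t+1}[a]\ge e^{-\eta}w^t[a]$ and $W^{t+1}_S\le W^t_S$, we have $Q_{t+1}\ge e^{-\eta}Q_t$. Define

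$$x_t=\eta\big(h^t[a]-c^t[a]\big),\qquad u_t=\frac{\eta e^{\eta}\,h^t[a]}{Q_t}\ge0.$$

Both are constants under $\mathbb{E}_t$. The bound on $Q_{t+1}$ and the update rule give

$$\mathbb{E}_t[u_{t+1}]\le\frac{\eta e^{2\eta}}{Q_t}\,\mathbb{E}_t\big[h^{t+1}[a]\big]=\frac{\eta}{Q_t}\Big((1-Q_t)\,h^t[a]+Q_t\,c^t[a]\Big)=e^{-\eta}u_t-x_t.$$

Using $1-x_t\le e^{-x_t}$ and $x_t\le\eta$, we get

$$e^{x_t}\,\mathbb{E}_t[1+u_{t+1}]\le e^{x_t}(1-x_t)+e^{x_t-\eta}u_t\le1+u_t.$$

So the expectation of $e^{x_1+\dots+x_{t-1}}(1+u_t)$ does not increase with $t$. It equals $1$ at $t=1$. The claim follows by taking $t=T+1$ and dropping $u_{T+1}\ge0$. □

Chaining the three lemmas gives the main result.

**Theorem 1.** *For every $n\ge2$, $T\ge1$, availability distribution $P$ and adaptive adversary, EWHC with $\eta=\sqrt{\ln n/(nT)}$ satisfies*
$$\mathbb{E}[\Re]\le6\sqrt{nT\ln n}.$$

*Proof.* Let $D=\max_a\sum_t(h^t[a]-c^t[a])$. By Jensen's inequality and Lemma 3, summed over actions, $e^{\eta\mathbb{E}[D]}\le\mathbb{E}[e^{\eta D}]\le n$. Thus $\mathbb{E}[D]\le(\ln n)/\eta$.

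Let $\sigma^*$ be the best list in hindsight and $C^*=\sum_t\sum_S P(S)\,c^t[\sigma^*(S)]$ its cost, so that $\Re=\sum_t c^t[a^t]-C^*$. Apply Lemma 2 with $b=\sigma^*(S)$, use $\sum_t h^t[b]\le\sum_t c^t[b]+D$, and average over $S$. On every run,

$$\sum_t\mathbb{E}_t\big[h^t[a^t]\big]=\sum_S P(S)\sum_t q^t_S\cdot h^t\le C^*+D+\frac{\ln n}{\eta}+\frac{\eta T}{2}.$$

Taking expectations and adding Lemma 1,

$$\mathbb{E}[\Re]\le\frac{2\ln n}{\eta}+2\eta nT+\frac{\eta T}{2}+\sqrt{nT}=\Big(4+\frac1{2n}+\frac1{\sqrt{\ln n}}\Big)\sqrt{nT\ln n}.$$

The factor in parentheses is below $6$ for $n\ge2$. □

Since $\ln n\le n^{3/5}$, the bound is at most $6n^{4/5}T^{1/2}$. By (1), it implies the regret guarantee of Kanade et al. (2009, Theorem 2), in the same model and without the condition $T=\Omega(n^4)$. Their theorem is phrased for the particular algorithm BSFPL. Appendix A proves that statement too, and nothing above depends on it.

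## 3 Conclusions

Efficient no-regret learning with stochastic availability and adaptive rewards follows from a telescoping sum, the Hedge inequality and one potential function. The resulting algorithm is a bandit version of EWSA with a better bound than BSFPL, as Kanade et al. (2009) conjectured should exist. For $T\ge n$, the bound is within a factor $\mathcal{O}(\sqrt{\log n})$ of the $\Omega(\sqrt{nT})$ lower bound for ordinary bandits (Auer et al., 2002). We do not know whether this factor can be removed.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *J. Comput. Syst. Sci.*, 55(1):119–139, 1997.

R. Huang and Z. Huang. High probability bound for cross-learning contextual bandits with unknown context distributions. arXiv:2410.04080, 2024.

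A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71(3):291–307, 2005.

V. Kanade, H. B. McMahan, and B. Bryan. Sleeping experts and bandits with stochastic action availability and adversarial rewards. In *AISTATS*, 2009.

R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma. Regret bounds for sleeping experts and bandits. In *COLT*, 2008.

T. Kocák, G. Neu, M. Valko, and R. Munos. Efficient learning by implicit exploration in bandit problems with side observations. In *NIPS*, 2014.

H. Liu, C.-Y. Wei, and J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. In *NeurIPS*, 2023.

G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

G. Neu and M. Valko. Online combinatorial optimization with stochastic decision sets and adversarial losses. In *NIPS*, 2014. arXiv:2604.25269.

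A. Saha, P. Gaillard, and M. Valko. Improved sleeping bandits with stochastic action sets and adversarial rewards. In *ICML*, 2020. arXiv:2004.06248.

J. Schneider and J. Zimmert. Optimal cross-learning for contextual bandits with unknown context distributions. In *NeurIPS*, 2023. arXiv:2401.01857.

## A A Direct Proof for BSFPL

This appendix keeps the outline of Kanade et al. (2009) but uses none of their lemmas. We run the perturbed-leader argument of Kalai and Vempala (2005) on one fixed set at a time, as Neu and Valko (2014) do. A single second-moment bound then serves twice, and replaces the martingale tail inequality. Empty available sets are allowed here, and give every player reward zero.

The parameters of BSFPL are

$$\beta=2^{6/5}(nT)^{-1/5},\quad\gamma=2^{1/5}n^{4/5}T^{-1/5},\quad T_0=\lceil n^{-6/5}T^{4/5}\ln T\rceil,\quad T_1=T-T_0,\quad\epsilon=\frac\beta n\sqrt{\frac{\gamma}{2T_1}}.$$

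Let $p[a]$ be the probability that $a$ is available, let $\hat p[a]$ be its observed frequency in the first $T_0$ rounds, and let $B=\{a:\hat p[a]\ge\beta\}$. Number the remaining rounds $1,\dots,T_1$.

On round $t$, the *leader* is the available action with the largest entry in $Z^t+g^1+\dots+g^{t-1}$, where $Z^t$ is a fresh uniform point of $[0,1/\epsilon]^n$. With probability $\gamma$, and provided $B\neq\emptyset$, the algorithm draws $a$ uniformly from $B$. If this action is available, the algorithm plays it and sets

$$g^t=\frac{n\,r^t[a]}{\gamma\,\hat p[a]}\,\mathbf e_a,$$

where $\mathbf e_a$ is the $a$-th unit vector. In all other cases it plays the leader and sets $g^t=0$. The original pseudocode also adds a constant $\alpha$ to all coordinates on exploration rounds. This never changes the leader, so we omit it.

**Theorem 2** (Kanade et al., 2009). *Suppose $\gamma\le1$ and $T_1\ge1$, as holds when $T\ge Cn^4$ for a large enough constant $C$. Then BSFPL has $\mathbb{E}[\Re]=\mathcal{O}(n^{4/5}T^{4/5}\log T)$ against every adaptive adversary.*

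*Proof.* We have $\beta^2\gamma^2T_0\ge\ln T$, and $\gamma\le1$ forces $T\ge2n$. By Hoeffding's inequality, $|\hat p[a]-p[a]|\le\beta\gamma$ for all $a$, except with probability at most $2n\exp(-2\beta^2\gamma^2T_0)\le1/T$. The first phase and this exception contribute at most $T_0+1$ to the expected regret. From now on, condition on a first phase in which the estimates are this accurate.

Let $\pi^t[a]$ be the probability, given the past, that $a$ is the leader on round $t$. Let $\pi_\sigma[a]=\Pr_{S\sim P}[\sigma(S)=a]$. Both lie in $[0,p[a]]$. Since $\mathbb{E}_t[r^t[a^t]]\ge\pi^t\cdot r^t-\gamma$, the remaining expected regret is at most

$$\gamma T+\mathbb{E}\Big[\max_\sigma\sum_t(\pi_\sigma-\pi^t)\cdot r^t\Big].\tag{2}$$

Put $\bar g^t=\mathbb{E}_t[g^t]$ and $\kappa=|B|/n\le1$. For $a\in B$ we have $\kappa\bar g^t[a]=r^t[a]\,p[a]/\hat p[a]$ and $p[a]\le2\hat p[a]$. For $a\notin B$ we have $\bar g^t[a]=0$ and $p[a]\le2\beta$. In both cases $p[a]\,\big|r^t[a]-\kappa\bar g^t[a]\big|\le2\beta$, so

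$$(\pi_\sigma-\pi^t)\cdot r^t\le\kappa\,(\pi_\sigma-\pi^t)\cdot\bar g^t+2n\beta.\tag{3}$$

Now fix the realized vectors $g^t$ and a nonempty set $S$, and draw one uniform $Z\in[0,1/\epsilon]^n$. Let $b^t$ maximize $Z+g^1+\dots+g^{t-1}$ over $S$. Adding $g^t$ raises the maximum by at most $g^t[b^{t+1}]$, so

$$\sum_t g^t[\sigma(S)]\le\frac1\epsilon+\sum_t g^t[b^{t+1}].$$

Write $\|\cdot\|$ for the Euclidean norm. As $g^t$ has at most one nonzero entry, the laws of $Z$ and $Z+g^t$ are within total variation distance $\epsilon\|g^t\|$. Hence $\mathbb{E}_Z\,g^t[b^{t+1}]\le\mathbb{E}_Z\,g^t[b^t]+\epsilon\|g^t\|^2$. Averaging over $S$ gives, for every $\sigma$,

$$\sum_t(\pi_\sigma-\pi^t)\cdot g^t\le\frac1\epsilon+\epsilon\sum_t\|g^t\|^2.\tag{4}$$

Let $V=T_1n^2/(\gamma\beta^2)$. Then $\sum_t\mathbb{E}\|g^t\|^2\le V$ and $\epsilon=1/\sqrt{2V}$. Replacing $g^t$ by $\bar g^t$ on the left of (4) adds two terms:

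- The term $\sum_t\pi^t\cdot(g^t-\bar g^t)$ does not depend on $\sigma$ and has mean zero.
- The term $\pi_\sigma\cdot N$, where $N=\sum_t(\bar g^t-g^t)$, is at most $\|N\|$. Martingale differences are orthogonal, so $\mathbb{E}\|N\|^2\le V$.

Therefore

$$\mathbb{E}\Big[\max_\sigma\sum_t(\pi_\sigma-\pi^t)\cdot\bar g^t\Big]\le\frac1\epsilon+\epsilon V+\sqrt V\le4\sqrt V.$$

Combining this with (2) and (3), and removing the conditioning,

$$\mathbb{E}[\Re]\le T_0+1+\gamma T+2n\beta T+4\sqrt V.$$

Each of the last three terms is $\mathcal{O}((nT)^{4/5})$, and $T_0=\mathcal{O}(T^{4/5}\log T)$. □
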